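\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\title{Sampling from M-convex Functions Using Long Step Length:\\
Mixing Time Independent of the Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Ex{{\mathbb{E}}}
\def\calE{{\mathcal{E}}}
\def\Oh{{\rm O}}
\def\oh{{\rm o}}
\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\phi{\varphi}
\def\epsilon{\varepsilon}
\newcommand{\dom}{{\rm dom\,}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ be an M-convex function of $n$ integer variables. We study the algorithm that
repeatedly picks a random exchange direction and takes a long step along it, with the new
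point drawn with probability proportional to $\exp(-f)$. We prove that the iterate is
within total variation distance $\epsilon$ of the Gibbs distribution of $f$ after
$\binom n2\ln(1+\Delta)+n^{\Oh(1)}\ln(2/\epsilon)$ iterations, where $\Delta$ is the initial
optimality gap. The size and the shape of the domain do not enter the bound. In particular,
the integer bases of every polymatroid are sampled almost uniformly in $n^{\Oh(1)}$ long
steps from any starting point. This extends the rapid mixing of base exchanges from matroids
to polymatroids with arbitrary capacities. The same bound holds for hit-and-run along
exchange directions on every base polytope, without rounding. For minimization, we show that
exact line search in a random exchange direction multiplies the expected gap by at most
$1-1/\binom n2$, and that long-step steepest descent need not terminate on a polyhedral
M-convex function.
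\end{abstract}

\section{Introduction}

Exchanging one element for another is the basic move in two families of algorithms on
matroids. Descent algorithms use it to find an optimal base, and Markov chains use it to
generate a random one. The chain mixes in polynomial time on every matroid, by a theorem of
Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV}.

For polymatroids and M-convex functions the variables are general integers, and a move
has a length as well as a direction $\chi_i-\chi_j$. If the variables range over $L$ values,
then unit steps cost order $L$ iterations for descent and order $L^2$ for a random walk,
already with two variables. Long steps are the natural remedy, and contingency tables with two
rows illustrate their effect. The first rows of the tables with given margins are the
integer bases of a polymatroid. If we pick two of the $n$ columns and redistribute their entries
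uniformly, then an almost uniform table is reached after $\Oh(n^2\log(nL))$ steps \cite{DG}.

Oki and Shioura \cite{OS} asked what long steps can do for a general M-convex function
$f$. Their steepest descent algorithm follows a direction for as long as the slope is
unchanged. If $f$ is integer-valued and $\Delta=f(x_0)-\min f$ is the initial gap, then a
suitable order of directions leads to a minimizer in $\Oh(n^2\sqrt\Delta)$ long steps,
whatever the size of the domain.

\paragraph{Our Contribution}

We show that long steps remove the size of the domain from sampling as well as from
minimization, and that the dependence on $\Delta$ becomes logarithmic. No rule for selecting
directions is needed, since a uniformly random one suffices.

The \emph{Gibbs distribution} of $f$ is given by $\mu(x)\propto\exp(-f(x))$. Our sampling
algorithm is the heat-bath chain that picks a pair $\{i,j\}$ and resamples the current point
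$x$ from $\mu$ restricted to the line $x+\Z(\chi_i-\chi_j)$. The main result
(Theorem~\ref{thm:mix}) states that, for every M-convex function with bounded domain, the chain is
within total variation distance $\epsilon$ of $\mu$ after
\[
 \binom n2\ln(1+\Delta)+n^{\Oh(1)}\ln(2/\epsilon)
\]
iterations. Its spectral gap is at least $n^{-\Oh(1)}$, uniformly in $f$
(Theorem~\ref{thm:gap}). Since $\beta f$ is M-convex for all $\beta>0$, these bounds
cover every temperature. For the uniform distribution on the integer bases of a
polymatroid we have $\Delta=0$, and the mixing time is bounded by a polynomial in $n$ alone.
By passing to a limit, we obtain the same bound for the uniform distribution on any base
polytope (Theorem~\ref{thm:cont}). The degree of our polynomial is large and has not been
optimized; the content of the result is that no numerical parameter of the instance appears in it.

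The proofs start from an exchange inequality for long steps (Theorem~\ref{thm:exc}). It
implies that $f(x)-\min f$ is at most the sum of the gains of the $\binom n2$ exact line
searches at $x$. Hence, for integer-valued $f$, random line searches find a minimizer
in $\Oh(n^2\log(2+\Delta))$ expected iterations (Theorem~\ref{thm:descent}).
Finally, it is left open in \cite{OS} whether long-step steepest descent with arbitrary
tie-breaking terminates on polyhedral M-convex functions. Example~\ref{ex:euclid} answers
this in the negative.

\paragraph{Related Work}

Heat-bath chains along lattice lines go back to Diaconis and Sturmfels \cite{DS}.
Coupling arguments give mixing time $\Oh(n^2\log(nL))$ for our chain in two separable cases:
two-rowed tables (Dyer and Greenhill \cite{DG}) and separable convex functions on a simplex
(Kijima and Matsui \cite{KM}). Stanley and Windisch \cite{SW} give conditions under which
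such chains are expanders in fixed dimension.

The theorem of \cite{ALOV} applies to M-convex functions on $\{0,1\}^n$ by the work of
Br\"and\'en and Huh \cite{BH}. On larger domains this theory naturally treats the weights
$\exp(-f(x))/x!$ and unit steps; see Chen and Wang \cite{CW}. Other weights can be handled
by expanding the variables in unary, at a cost polynomial in $L$; Chen and Liu \cite{CL}
use such an encoding even for intersections. The closest result for large domains is the
approximation scheme of OpenAI \cite{OAI} for the number of common integer bases of two
polymatroids, which runs in time polynomial in $n$ and $\log L$. It is more general than our
result in allowing two polymatroids. On the other hand, it concerns unweighted counting, and
it runs a chain on an auxiliary model whose weights are evaluated by volume computation.
It does not bound the mixing time of the exchange chain. For convex bodies, the bounds for
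coordinate hit-and-run in \cite{LV,NRS,NS} depend on how well the body is rounded.

Our proof borrows several ideas. Sets with no common line are used as in Laddha and Vempala
\cite{LV}. The division into totals of polynomial range and wide directions that are treated
by convex geometry appears in Cryan and Dyer \cite{CD} and, for polymatroids and
together with a small homothety, in \cite{OAI}. The reduction to sets of constant measure
is a localization scheme in the sense of Chen and Eldan \cite{CE}. As for minimization,
polynomial-time algorithms based on scaling are well known (see, e.g., \cite{Sh04});
the point of Theorem~\ref{thm:descent} is that plain line search suffices.

\paragraph{Organization of This Paper}

Section~\ref{sec:prelim} collects definitions and the known results that we use.
Section~\ref{sec:min} treats the exchange inequality and minimization.
The main result is proved in Section~\ref{sec:sample}, and real variables are considered in
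Section~\ref{sec:poly}. Four lemmas of Section~\ref{sec:sample} are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Let $n\ge2$ and $N=\{1,\ldots,n\}$. We write $\chi_i$ for the $i$-th unit vector, $\1$ for
the all-one vector, and $x(A)=\sum_{i\in A}x(i)$. Let $\calE$ be the set of two-element
subsets of $N$, and put $m=|\calE|=\binom n2$. For $e=\{i,j\}$, let $d_e$ be one of
$\pm(\chi_i-\chi_j)$; the choice of sign is immaterial. A pair $e$ \emph{crosses}
$A\subseteq N$ if $|e\cap A|=1$. For an edge $e$ of a spanning tree $T\subseteq\calE$, let
$A_e$ be the vertex set of one component of $T-e$. If $T$ is a maximum weight spanning tree, then no
pair crossing $A_e$ is heavier than $e$.

\paragraph{Base polytope and M-convex function}

The \emph{base polytope} of a submodular function $\rho:2^N\to\R$ with $\rho(\emptyset)=0$ is
\[
 B(\rho)=\{x\in\R^n\mid x(A)\le\rho(A)\ (A\subseteq N),\ x(N)=\rho(N)\}.
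\]
A function $f:\Z^n\to\R\cup\{+\infty\}$ is \emph{M-convex} if, whenever $x,y$ lie in
$\dom f=\{x\mid f(x)<+\infty\}$ and $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and
\[
 f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).
\]
The value $x(N)$ is then constant on $\dom f$. \emph{All domains in this paper are nonempty
and bounded.} A polyhedral convex function $h$ on $\R^n$ is \emph{M-convex} if
$\arg\min_x\{h(x)-p^\top x\}$ is a base polytope for every $p\in\R^n$. This is
equivalent to the exchange axiom used in \cite{OS}; see \cite{MS}.

\begin{prop}[see \cite{Fuj,Mur,MS}]
\label{prop:facts}
Let $f$ be an M-convex function on $\Z^n$.\\
{\rm (i)} M-convexity is preserved by adding a separable convex function, and by restricting
to a box that meets $\dom f$.\\
{\rm (ii)} The convex closure $\bar f$ is polyhedral M-convex and agrees with $f$ on $\Z^n$.
On a line $x+\R d_e$ with $x\in\dom f$, it is the linear interpolation of $f$.\\
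{\rm (iii)} The conjugate $g(p)=\max_x\{p^\top x-h(x)\}$ of a polyhedral M-convex
function $h$ satisfies $g(p\vee q)+g(p\wedge q)\le g(p)+g(q)$, where $\vee$ and $\wedge$ are
the componentwise maximum and minimum.\\
{\rm (iv)} For $x,y$ in a base polytope, $y-x$ is a nonnegative combination of directions
$\chi_i-\chi_j$ that are feasible at $x$.
\end{prop}

\paragraph{Markov chain}

Let $P$ be a finite Markov chain that is reversible with respect to $\mu$. Its \emph{spectral
gap} $\gamma$ is one minus its second largest eigenvalue. Put
$Q(S)=\sum_{x\in S,\,y\notin S}\mu(x)P(x,y)$. We use three standard facts \cite{LP}.
First, $Q(S)\ge\gamma\mu(S)(1-\mu(S))$. Second, if $Q(S)\ge\Phi\mu(S)$ whenever
$\mu(S)\le1/2$, then $\gamma\ge\Phi^2/2$ (Cheeger's inequality). Third, if $P$ has no
negative eigenvalue, then every distribution $\nu$ satisfies
\begin{equation}
\label{eq:warm}
 \|\nu P^t-\mu\|_1\le(1-\gamma)^t\max_x\nu(x)/\mu(x).
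\end{equation}

\paragraph{Log-concavity}

A homogeneous polynomial with nonnegative coefficients is \emph{strongly log-concave} if
it and all its nonzero iterated partial derivatives are log-concave on the positive orthant.
For $z\in\Z_+^k$ we write $\xi^z=\prod_a\xi(a)^{z(a)}$ and $z!=\prod_az(a)!$.

\begin{theorem}[{\cite[Theorems 2.30 and 3.14]{BH}, \cite[Lemma 4.8]{BLP}}]
\label{thm:lor}
Let $f$ be M-convex with $\dom f\subseteq\Z_+^n$, let $C_1,\ldots,C_k$ be a partition of
$N$, and put $z(x)=(x(C_1),\ldots,x(C_k))$. Then
$\sum_{x}\exp(-f(x))\,\xi^{z(x)}/z(x)!$ is strongly log-concave.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{ALOV}}]
\label{thm:alov}
Suppose that a distribution on the $s$-element subsets of a finite set has a strongly
log-concave generating polynomial. Then its bases-exchange walk, a reversible chain that
exchanges at most one element per step, has spectral gap at least $1/s$.
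\end{theorem}

\begin{theorem}[{\cite{Pre}, \cite[Theorem 2.6]{LS}}]
\label{thm:convex}
Let $p$ be an integrable log-concave function on $\R^k$, and write $p(D)=\int_Dp$.\\
{\rm (i)} For compact convex sets $D,D'$ and $0<\alpha<1$, we have
$p((1-\alpha)D+\alpha D')\ge p(D)^{1-\alpha}p(D')^\alpha$.\\
{\rm (ii)} Let $D$ be a convex body of $\ell_\infty$-diameter at most $W$, and let
$D_0,D_1\subseteq D$ be measurable sets at $\ell_1$-distance at least $\delta>0$. Then
\[
 \min\{p(D_0),p(D_1)\}\le(kW/\delta)\,p(D\setminus(D_0\cup D_1)).
\]
\end{theorem}

\noindent
Part (ii) is usually stated for the Euclidean norm; the factor $k$ pays for the change of norms.

\paragraph{Examples}

\begin{example}[Polymatroid bases]\rm
If $\rho$ is integer-valued, then the function that is $0$ on $B(\rho)\cap\Z^n$ and
$+\infty$ elsewhere is M-convex. Its Gibbs distribution is uniform on the integer bases.
Adding a separable convex function gives independent log-concave integer variables
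conditioned on forming a base. \qed
\end{example}

\begin{example}[Logit demand]\rm
Let $v$ be a strong-substitutes valuation on multi-unit bundles and $p$ a price vector.
After a slack variable is added, $p^\top x-v(x)$ is M-convex (see \cite[Section 2]{OS}).
Its Gibbs distribution is the logit choice rule over all bundles. \qed
\end{example}

\section{Application to M-convex Function Minimization}
\label{sec:min}

\subsection{Use of Long Step Length}

It is known that $f(y)-f(x)$ is bounded below by the cost of a flow whose unit costs are the
slopes of $f$ at $x$ \cite{Mur,MS}. The next theorem replaces each slope by the true cost of
the long step. Its proof is given in Section~\ref{sec:proof-exc}.

\begin{theorem}
\label{thm:exc}
Let $h$ be a polyhedral M-convex function and $x,y\in\dom h$. There is
$\lambda\in\R^{\calE}$ with
\[
 y-x=\sum_{e\in\calE}\lambda_ed_e,\qquad
 h(y)-h(x)\ge\sum_{e\in\calE}\big[h(x+\lambda_ed_e)-h(x)\big].
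\]
\end{theorem}

\noindent
For the indicator function of a base polytope, this is the classical decomposition of
$y-x$ within the exchange capacities (see \cite{Fuj}).

Let $f$ be M-convex on $\Z^n$. A \emph{line} in direction $e$ is a set
$\dom f\cap(x+\Z d_e)$ with $x\in\dom f$. We first consider random line search.

\begin{flushleft}
\textbf{Algorithm} {\sc M-RLS}\\
\textbf{Step 0:} Take any $x_0\in\dom f$ and set $x:=x_0$.\\
\textbf{Step 1:} Draw $e\in\calE$ uniformly at random.\\
\textbf{Step 2:} Move $x$ to a minimizer of $f$ on its line in direction $e$. Go to Step 1.
\end{flushleft}

\begin{theorem}
\label{thm:descent}
Every $x\in\dom f$ satisfies
\begin{equation}
\label{eq:gap}
 f(x)-\min f\le\sum_{e\in\calE}\Big[f(x)-\min_{\lambda\in\Z}f(x+\lambda d_e)\Big].
\end{equation}
Hence the $t$-th iterate of {\sc M-RLS} satisfies $\Ex f(X_t)-\min f\le(1-1/m)^t\Delta$, where
$\Delta=f(x_0)-\min f$. If $f$ is integer-valued, then $X_t$ is a minimizer with probability
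at least $1-\Delta\exp(-t/m)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:exc} to $\bar f$ and a minimizer $y$. By
Proposition~\ref{prop:facts}~(ii), the minimum of $\bar f$ on $x+\R d_e$ is attained at an
integer point, and \eqref{eq:gap} follows. The right-hand side of \eqref{eq:gap} is $m$ times
the expected decrease in one iteration. The last claim is Markov's inequality.
\end{proof}

The factor $1-1/m$ is attained when $\dom f$ is a single line.

\subsection{Proof of Theorem \ref{thm:exc}}
\label{sec:proof-exc}

The claim is invariant under translation and under adding an affine function to $h$.
Subtracting a subgradient at $x$, we may assume $x=\0$ and $h\ge h(\0)=0$. The conjugate $g$ of
$h$ then satisfies $g\ge g(\0)=0$ and $g(p+\alpha\1)=g(p)$ for $\alpha\in\R$. Since $g$ is
nonnegative, Proposition~\ref{prop:facts}~(iii) gives
\begin{equation}
\label{eq:subadd}
 \max\{g(p\vee q),\ g(p\wedge q)\}\le g(p)+g(q).
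\end{equation}
By linear programming duality,
\[
 \psi_e(s):=\max_{\lambda\in\R}\{s\lambda-h(\lambda d_e)\}=\min\{g(q)\mid q^\top d_e=s\}
 \qquad(s\in\R).
\]

Fix $p\in\R^n$ and number the elements so that $p(1)\ge\cdots\ge p(n)$. For
$e=\{i,j\}$ with $i<j$, take $q^{ij}$ attaining the minimum for $s=p^\top d_e$. Adding a multiple of
$\1$, we may assume $q^{ij}(i)=p(i)$ and $q^{ij}(j)=p(j)$. The vector
\[
 q^i=p(i)\1\wedge\bigwedge_{j>i}q^{ij}
\]
satisfies $q^i\le p$ and $q^i(i)=p(i)$, so $p=\bigvee_iq^i$. By \eqref{eq:subadd} and
$g(p(i)\1)=0$, we obtain $g(p)\le\sum_e\psi_e(p^\top d_e)$. As a function of $p$, the
right-hand side is the conjugate of the polyhedral convex function
\[
 H(y)=\min\Big\{\sum_eh(\lambda_ed_e)\ \Big|\ \sum_e\lambda_ed_e=y\Big\}.
\]
Taking conjugates again gives $H\le h$, which is the claim. \qed

\section{Application to Sampling from M-convex Functions}
\label{sec:sample}

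In this section $f$ is an M-convex function on $\Z^n$, and
\[
 \mu(x)=\exp(-f(x))/Z,\qquad Z=\sum_{x\in\dom f}\exp(-f(x)).
\]

\subsection{Use of Long Step Length}

We change Step 2 of {\sc M-RLS} so that the step length is random.

\begin{flushleft}
\textbf{Algorithm} {\sc M-HeatBath}\\
\textbf{Step 0:} Take any $x_0\in\dom f$ and set $x:=x_0$.\\
\textbf{Step 1:} Draw $e\in\calE$ uniformly at random.\\
\textbf{Step 2:} Draw $\lambda\in\Z$ with probability proportional to $\exp(-f(x+\lambda d_e))$.\\
\phantom{\textbf{Step 2:}} Set $x:=x+\lambda d_e$ and go to Step 1.
\end{flushleft}

Let $X_t$ be the $t$-th iterate and $P$ the transition matrix. Since $P$ is an average of
orthogonal projections in $L^2(\mu)$, it is reversible and has no negative eigenvalue.
The following two theorems are our main results.

\begin{theorem}
\label{thm:mix}
There is an absolute constant $C$ with the following property. For every M-convex function
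$f$, every $x_0\in\dom f$, and every $0<\epsilon<1$, the total variation distance between the law of
$X_t$ and $\mu$ is at most $\epsilon$ whenever
\[
 t\ge\binom n2\ln\big(1+f(x_0)-\min f\big)+Cn^{219}\ln(2/\epsilon).
\]
\end{theorem}

\begin{theorem}
\label{thm:gap}
The spectral gap of {\sc M-HeatBath} is $\Omega(n^{-210})$, uniformly in $f$.
\end{theorem}

Both rest on an isoperimetric inequality. We call a partition $(S_0,S_1,U)$ of $\dom f$ a
\emph{separation} if no line meets both $S_0$ and $S_1$.

\begin{theorem}
\label{thm:iso}
Every separation satisfies $\mu(U)\ge\Omega(n^{-103})\min\{\mu(S_0),\mu(S_1)\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap} from Theorem~\ref{thm:iso}]
Let $\mu(S)\le1/2$. From each line $\ell$ in each direction, select the lighter of
$\ell\cap S$ and $\ell\setminus S$, and let $U$ be the union of the selected sets. Then
\[
 \mu(U)\le\sum_\ell\frac{2\mu(\ell\cap S)\mu(\ell\setminus S)}{\mu(\ell)}=2mQ(S).
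\]
The sets $S_0=S\setminus U$, $S_1=\dom f\setminus(S\cup U)$, and $U$ form a separation.
Either $\mu(U)\ge\mu(S)/2$, or both $S_0$ and $S_1$ have measure at least $\mu(S)/2$. Thus
$Q(S)\ge\Omega(n^{-105})\mu(S)$, and Cheeger's inequality applies.
\end{proof}

In the remaining proofs we assume $\min f=0$. These proofs use $n$ only as an upper bound
on $|N|$, so we may assume that $n$ exceeds any given absolute constant. The symbol $\oh(1)$
denotes a quantity tending to zero as $n\to\infty$, uniformly in all other data.
We start with a fact about a single step, proved in Section~\ref{app:line}.

\begin{lemma}
\label{lem:line}
Let $x'$ be drawn from $\mu$ conditioned on a line $\ell$ through $x$ in direction $e$.\\
{\rm (i)} We have $\Ex f(x')\le\min_\ell f+50$.\\
{\rm (ii)} If $\bar f(x+\lambda d_e)\le b$ for all $\lambda$ in an interval of length $a>0$,
where $b\ge1$, then $x'$ takes each value with probability at most $9b/a$.
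\end{lemma}

Part (i) and \eqref{eq:gap} give $\Ex[f(X_{t+1})\mid X_t]\le(1-1/m)f(X_t)+50$. We iterate this,
and also apply it to the stationary chain, to obtain
\begin{equation}
\label{eq:drift}
 \Ex f(X_t)\le\exp(-t/m)f(x_0)+25n^2,\qquad\sum_x\mu(x)f(x)\le25n^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:iso}}

We reduce the theorem to the case where $S_0$ and $S_1$ are both heavy and far apart.
That case is the following lemma, which is proved in Section~\ref{sec:far}.

\begin{lemma}
\label{lem:far}
Let $(S_0,S_1,U)$ be a separation with $\mu(S_0),\mu(S_1)\ge1/4$, and suppose that the
$\ell_1$-distance between $S_0$ and $S_1$ exceeds $4n^{35}$. Then $\mu(U)=\Omega(n^{-31})$.
\end{lemma}

Short distances are handled by the usual expansion of a polymatroid into a matroid \cite{Hel}.

\begin{lemma}
\label{lem:box}
If $\dom f$ lies in a translate of $\{0,\ldots,R-1\}^N$, then every separation satisfies
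$\min\{\mu(S_0),\mu(S_1)\}\le24n^2R^2\mu(U)$.
\end{lemma}

\begin{proof}
Put $M=2nR^2$ and translate $\dom f$ into $\{M,\ldots,M+R-1\}^N$. For
$J\subseteq N\times\{1,\ldots,2M\}$, let $x_J(i)$ be the number of copies of $i$ in $J$.
The function $J\mapsto f(x_J)$ is M-convex. Indeed, a copy of $i$ in $J\setminus J'$ can be
exchanged for a copy of $i$ in $J'\setminus J$ if $x_J(i)\le x_{J'}(i)$, and otherwise
the exchange axiom for $f$ applies. The sets in its domain have size $s\le3n^2R^2$. By
Theorem~\ref{thm:lor} with singleton blocks and Theorem~\ref{thm:alov}, the bases-exchange walk for
its Gibbs distribution has spectral gap at least $1/s$.

The law of $x_J$ is $\mu'(x)\propto\exp(-f(x))\prod_i\binom{2M}{x(i)}$. For $0\le a<R$ we have
\[
 1\ge\binom{2M}{M+a}\Big/\binom{2M}{M}=\prod_{b=1}^a\Big(1-\frac{2b-1}{M+b}\Big)
 \ge1-\frac{a^2}{M}\ge1-\frac1{2n},
\]
so $\mu/2\le\mu'\le2\mu$. One step of the walk keeps $x_J$ on a line, and therefore
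$x_J$ can leave $S_0$ only by entering $U$. Hence
\[
 \mu'(U)\ge\mu'(S_0)(1-\mu'(S_0))/s\ge\min\{\mu'(S_0),\mu'(S_1)\}/(2s).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:balanced}
Every separation with $\mu(S_0),\mu(S_1)\ge1/3$ satisfies $\mu(U)=\Omega(n^{-103})$.
\end{lemma}

\begin{proof}
Put $R=8n^{35}$, and tile $\Z^N$ by a uniformly shifted grid of cubes with $R$ points per
side. In each cube, mark the lighter of its intersections with $S_0$ and $S_1$. By
Lemma~\ref{lem:box} applied to the restriction of $f$ to each cube, the marked points have measure at most
$24n^2R^2\mu(U)$ for every shift. Move to $U$ all points that are marked with probability at
least $1/4$. This gives a separation $(S_0',S_1',U')$ with $\mu(U')\le\Oh(n^{72})\mu(U)$.

Points $x\in S_0$ and $y\in S_1$ with $\|x-y\|_1\le R/2$ share a cube with probability at
least $1/2$, and one of them is then marked. So at least one of them is in $U'$, and the distance
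between $S_0'$ and $S_1'$ exceeds $4n^{35}$. Now either $\mu(U')\ge1/12$, or
Lemma~\ref{lem:far} gives $\mu(U')=\Omega(n^{-31})$.
\end{proof}

To finish the proof of Theorem~\ref{thm:iso}, assume $\mu(S_0)\le\mu(S_1)$, so that
$\mu(S_0)\le1/2$. Translate $\dom f$ into $[0,L]^N$ for some $L\ge1$ and put
$\theta_i(x)=1/3+x(i)/(3L)$. Draw a hidden point $X$ from $\mu$. Going cyclically through
$i\in N$, toss independent coins with success probabilities $\theta_i(X)$, and let $\nu$ be
the conditional law of $X$ given the tosses so far. The functions $-\ln\theta_i$ and
$-\ln(1-\theta_i)$ are convex in $x(i)$. Hence $\nu$ is always the Gibbs distribution of an
M-convex function with the same domain as $f$.

Stop as soon as $\nu(S_0)\ge1/3$. Since $1/3\le\theta_i\le2/3$, a toss at most doubles the
odds of $S_0$, and so $\nu(S_0)\le1/2$ when we stop. At that time either $\nu(U)\ge1/6$ or
$\nu(S_1)\ge1/3$. In both cases $\nu(U)=\Omega(n^{-103})$, by Lemma~\ref{lem:balanced}.
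The limiting frequencies of the tosses determine $X$, so without stopping $\nu$ would converge
almost surely to the point mass at $X$. Thus we stop almost surely on the event $X\in S_0$, and
\[
 \mu(U)\ge\Pr[\text{we stop and }X\in U]\ge\Omega(n^{-103})\Pr[\text{we stop}]
 \ge\Omega(n^{-103})\mu(S_0).
\]
This proves Theorem~\ref{thm:iso}. \qed

\subsection{Proof of Lemma \ref{lem:far}}
\label{sec:far}

We partition $N$ into blocks so that $f$ varies slowly inside a block, while the block totals
typically have polynomial range. Fixing the totals gives a fiber. We show that a central
fiber which almost avoids $U$ belongs mostly to one $S_i$, and that nearby fibers agree on $i$.
Isoperimetry for the totals then gives the result.

\paragraph{Coordinates}

Translate $f$ so that $f(\0)=\min f=0$. For $e\in\calE$, let $\sigma_e$ be the least positive
integer with $f(\sigma_ed_e)>1$ and $f(-\sigma_ed_e)>1$, and choose the sign of $d_e$ so that
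$f((\sigma_e-1)d_e)\le1$. By convexity,
$\bar f(\lambda d_e)\ge\max\{0,|\lambda|/\sigma_e-1\}$ for $\lambda\in\R$.

Let $T$ be a maximum weight spanning tree for $\sigma$. Each $x$ with $x(N)=0$ has a unique
expression $x=\sum_{e\in T}u_ed_e$, in which $u_e=\pm x(A_e)$. We have
\begin{align}
\label{eq:outer}
 \bar f(x)&\ge|u_e|/\sigma_e-n^2&&(e\in T),\\
\label{eq:inner}
 \bar f(x)&\le1&&\text{if }0\le u_e\le(\sigma_e-1)/n\text{ for all }e\in T.
\end{align}
Here \eqref{eq:inner} holds by convexity. For \eqref{eq:outer}, Theorem~\ref{thm:exc} gives
$x=\sum_{e'}\lambda_{e'}d_{e'}$ with $\bar f(x)\ge\sum_{e'}\bar f(\lambda_{e'}d_{e'})$. The
pairs $e'$ crossing $A_e$ have $\sigma_{e'}\le\sigma_e$, and their values $|\lambda_{e'}|$ add up to at
least $|u_e|$.

Let $F=\{e\in T\mid\sigma_e>n^{45}\}$, and let the \emph{blocks} $C_1,\ldots,C_k$ be the
components of $(N,F)$. Put $z(x)=(x(C_1),\ldots,x(C_k))$ and $u(x)=(u_e)_{e\in F}$.
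For $e\in T\setminus F$ the set $A_e$ is a union of blocks. Hence $x\mapsto(z,u)$ is a linear
bijection onto the pairs with $\sum_az(a)=0$, and it preserves integrality in both directions.
We identify $x$ with $(z,u)$. Since $|u_e|\le\|z\|_1/2$ for $e\in T\setminus F$,
\begin{equation}
\label{eq:lift}
 \|x-x'\|_1\le n\|z(x)-z(x')\|_1\qquad\text{if }u(x)=u(x').
\end{equation}

Let $X$ have law $\mu$, let $\pi$ be the law of $z(X)$, and let $\mu_z$ be the law of
$u(X)$ given $z(X)=z$. We also write $\mu_z(S)=\Pr[X\in S\mid z(X)=z]$. Put
\[
 K_0=\{x\mid\bar f(x)\le n^3\},\qquad M=4n^{49},\qquad r=n^{34},\qquad\alpha=n^{-2}.
\]
By \eqref{eq:drift} we have $\mu(K_0)=1-\oh(1)$. By \eqref{eq:outer}, each $x\in K_0$ satisfies
$|u_e|\le2n^3\sigma_e$ for $e\in T$, and hence
$\|z(x)\|_1\le2\sum_{e\in T\setminus F}|u_e|\le M$. It also follows that
$Z\le2|K_0\cap\Z^N|\le2\prod_{e\in T}5n^3\sigma_e$. By \eqref{eq:inner}, at least
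$\prod_{e\in F}(\sigma_e/n)$ integer points have $z(x)=\0$ and $f(x)\le1$. Therefore
\begin{equation}
\label{eq:pi0}
 \pi(\0)\ge(5n^{48})^{-n}/6,\qquad\text{and so}\qquad(\pi(\0)/2)^\alpha=1-\oh(1).
\end{equation}

\paragraph{Fibers}

For a real vector $z\in z(\dom\bar f)$, define
\[
 g_z(u)=\bar f(z,u)-\min_{v\in\R^F}\bar f(z,v)\qquad(u\in\R^F).
\]
The next lemma says that the graph of $g_z$ moves horizontally at bounded speed as $z$ varies.
It is proved in Section~\ref{app:sens}.

\begin{lemma}
\label{lem:sens}
Let $z,z'\in z(\dom\bar f)$ and $\delta=n\|z-z'\|_1$. For every $u\in\R^F$,
\[
 \min_{\|v\|_\infty\le\delta}g_{z'}(u+v)\le g_z(u)\le\max_{\|v\|_\infty\le\delta}g_{z'}(u+v).
\]
\end{lemma}

Put $K=(1-\alpha)z(K_0)$. Call $z$ \emph{central} if $\pi(z)>0$ and $z$ is within
$\ell_1$-distance $2r$ of $K$. We claim that for each central $z$ there is $c\in\R^F$ with
\begin{align}
\label{eq:fat}
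 g_z(u)&\le n^3&&\text{if }|u_e-c_e|\le\sigma_e/n^4\text{ for all }e\in F,\\
\label{eq:bounded}
 g_z(u)&\ge|u_e|/\sigma_e-2n^3&&(u\in\R^F,\ e\in F).
\end{align}
To see this, take $x\in K_0$ such that $z'=(1-\alpha)z(x)$ is within distance $2r$ of $z$.
Let $y$ range over the points of the box in \eqref{eq:inner} with $z(y)=\0$. The points
$(1-\alpha)x+\alpha y$ lie in $K_0$ and have totals $z'$. Hence $g_{z'}\le n^3$ on a box with side
lengths $(\sigma_e-1)/n^3$; let $c$ be its center. Moreover, $\min_v\bar f(z',v)\le n^3$, so
$g_{z'}(u)\ge|u_e|/\sigma_e-n^2-n^3$ by \eqref{eq:outer}. Both claims now follow from
Lemma~\ref{lem:sens}, because $\delta\le2n^{35}\le\sigma_e/n^4$ for $e\in F$.

In Section~\ref{app:fiber} we use \eqref{eq:fat} and \eqref{eq:bounded} to approximate
$\mu_z$ from below by a log-concave density. This yields the following.

\begin{lemma}
\label{lem:fiber}
Let $z$ and $z'$ be central.\\
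{\rm (i)} If $\mu_z(U)\le n^{-15}$, then $\mu_z(S_0)\ge0.9$ or $\mu_z(S_1)\ge0.9$.\\
{\rm (ii)} If $\|z-z'\|_1\le4r$, then $\sum_u\min\{\mu_z(u),\mu_{z'}(u)\}=1-\oh(1)$.
\end{lemma}

For $i=0,1$, let $G_i$ be the set of central $z$ with $\mu_z(S_i)\ge0.9$, and let $G_*$ consist of the
other central vectors. By Lemma~\ref{lem:fiber}~(i),
\begin{equation}
\label{eq:bad}
 \pi(G_*)\le n^{15}\mu(U).
\end{equation}
The distance between $G_0$ and $G_1$ exceeds $4r$. Otherwise Lemma~\ref{lem:fiber}~(ii) would
give points $(z,u)\in S_0$ and $(z',u)\in S_1$ with $\|z-z'\|_1\le4r$. By \eqref{eq:lift} they would be
at distance at most $4n^{35}$, contrary to the hypothesis of Lemma~\ref{lem:far}.

\paragraph{Block totals}

We now add noise that makes $\pi$ exactly log-concave. Suppose that $z=z(X)$ satisfies
$z\ge-M\1$, as it does if $X\in K_0$. Draw independent Gamma variables $\xi(a)$ of
shape $z(a)+M+1$ and scale one, and put $Y=\xi-(M+1)\1\in\R^k$. In all other cases $Y$ is
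undefined. The density of $Y$, of total mass at most one, is
\[
 p(y)=\exp(-\1^\top\xi)\sum_{z\ge-M\1}\pi(z)\frac{\xi^{z+M\1}}{(z+M\1)!}
 \qquad(\xi=y+(M+1)\1>\0).
\]
This function is log-concave. Indeed, translate $\dom f$ into $\Z_+^N$ by an integer vector
whose vector $b$ of block totals satisfies $b\ge M\1$. Up to a constant factor, the sum above is the
derivative $\partial^{\,b-M\1}$ of the polynomial in Theorem~\ref{thm:lor}.

Given $z$, the vector $Y$ has mean $z$, and the variances of its components add up to
$k(M+1)$. By Chebyshev's inequality,
\begin{equation}
\label{eq:noise}
 \Pr\big[\|Y-z\|_1>r\mid z(X)=z\big]\le n^2(M+1)/r^2\le5n^{-17}.
\end{equation}
Let $H\subseteq\R^k$ be the $\ell_1$-ball of radius $r$ about $\0$, and put
\[
 D=K+H=(1-\alpha)(z(K_0)+H)+\alpha H.
\]
We have $p(z(K_0)+H)=1-\oh(1)$ and $p(H)\ge\pi(\0)/2$. Hence
Theorem~\ref{thm:convex}~(i) and \eqref{eq:pi0} give $p(D)=1-\oh(1)$. Therefore the event
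\begin{equation}
\label{eq:event}
 Y\in D\quad\text{and}\quad\|Y-z(X)\|_1\le r
\end{equation}
has probability $1-\oh(1)$. On this event $z(X)$ is central.

We may assume $\mu(U)\le n^{-31}$, so that $\pi(G_*)=\oh(1)$. Since $\mu_z(S_i)\le0.1$ for
$z\in G_{1-i}$, we get $1/4\le\mu(S_i)\le\pi(G_i)+0.1+\oh(1)$. Put $D_i=D\cap(G_i+H)$.
By \eqref{eq:event} we have $p(D_i)\ge\pi(G_i)-\oh(1)\ge0.1$. If \eqref{eq:event} holds and
$Y\notin D_0\cup D_1$, then $z(X)\in G_*$. So \eqref{eq:bad} and \eqref{eq:noise} give
\[
 p(D\setminus(D_0\cup D_1))\le5n^{-17}+n^{15}\mu(U).
\]
The sets $D_0$ and $D_1$ are at distance at least $2r=2n^{34}$, and $D$ has diameter at most
$2(M+r)\le10n^{49}$. Theorem~\ref{thm:convex}~(ii) now yields
\[
 0.1\le5n^{16}\big(5n^{-17}+n^{15}\mu(U)\big),
\]
and hence $\mu(U)=\Omega(n^{-31})$. \qed

\subsection{Proof of Theorem \ref{thm:mix}}

Applying \eqref{eq:warm} to a point mass would introduce the factor $\ln(1/\mu(x_0))$,
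which grows with the domain. The next lemma, proved in Section~\ref{app:warm}, removes this factor.

\begin{lemma}
\label{lem:warm}
Let $f(x_0)\le n^4$ and $t=n^3$. There is an event $\mathcal G$ of probability $1-\oh(1)$ such that
$\Pr[\mathcal G,\ X_t=x]\le\exp(2n^8)\mu(x)$ for all $x$.
\end{lemma}

Put $t_0=n^{219}$. By Lemma~\ref{lem:warm}, Theorem~\ref{thm:gap}, and \eqref{eq:warm}, we have
$\|P^{t_0}(x,\cdot)-\mu\|_1=\oh(1)$ whenever $f(x)\le n^4$. Let $w(x)=1+f(x)/n^3$, and write
$\|\nu\|_w=\sum_x|\nu(x)|w(x)$ for a signed measure $\nu$. By \eqref{eq:drift},
\[
 \|P^{t_0}(x,\cdot)-\mu\|_w\le\|P^{t_0}(x,\cdot)-\mu\|_1+\frac{\exp(-t_0/m)f(x)+50n^2}{n^3}
 \le\frac{w(x)}2
\]
for all $x\in\dom f$; if $f(x)>n^4$, we bound the first term by $2\le2w(x)/n$. When $\nu$ has
total mass zero, $\nu P^{t_0}=\sum_x\nu(x)(P^{t_0}(x,\cdot)-\mu)$, and so
$\|\nu P^{t_0}\|_w\le\|\nu\|_w/2$.

For $t_1=\lceil m\ln(1+f(x_0))\rceil$, inequality \eqref{eq:drift} gives
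$\|P^{t_1}(x_0,\cdot)-\mu\|_w\le4$. Hence the total variation distance is at most $2^{1-j}$
after $t_1+jt_0$ iterations. It never increases with time, and the theorem follows. \qed

\subsection{Some Remarks}

\begin{remark}\rm
Let $L$ be the $\ell_\infty$-diameter of $\dom f$. With exact real arithmetic, Step 2 takes
$\Oh(\log(L+2))$ expected evaluations of $f$. By doubling and bisection, find a minimizer
on the line and, on each side of it, the least distance $\sigma$ at which $f$ exceeds this
minimum by more than one. At distance $\lambda$ on that side, the weight relative to the minimizer is at
most $\exp(-\lfloor\lambda/\sigma\rfloor)$. Rejection sampling from this envelope accepts
with constant probability.
\qed
\end{remark}

\begin{remark}\rm
If $\dom f$ is a single line with at least two points, then the spectral gap is $1/m$. Thus the
exponent in Theorem~\ref{thm:gap} cannot be smaller than two. We do not know whether the gap is always at
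least $1/m$, which would be the exact counterpart of Theorem~\ref{thm:descent}.
\qed
\end{remark}

\section{Application to Polyhedral M-convex Functions}
\label{sec:poly}

\subsection{Sampling from a Base Polytope}

For a real-valued submodular function $\rho$, let {\sc PM-HeatBath} be the chain on
$B(\rho)$ that draws $e\in\calE$ uniformly and moves $x$ to a uniform point of the chord
$B(\rho)\cap(x+\R d_e)$. The uniform distribution on $B(\rho)$, taken in its affine hull, is
stationary. Because Theorem~\ref{thm:mix} does not involve the size of the domain, it
survives the passage to real variables.

\begin{theorem}
\label{thm:cont}
On every base polytope and from every starting point, {\sc PM-HeatBath} is within total
variation distance $\epsilon$ of the uniform distribution after
$\Oh(n^{219}\ln(2/\epsilon))$ iterations.
\end{theorem}

\begin{proof}
For a positive integer $k$, put $\rho_k(A)=\lfloor k\rho(A)\rfloor+|A|(n-|A|)$. This function is
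submodular: for incomparable sets, the second term contributes at least two to the submodular
inequality, and rounding loses less than two. The greedy vertices of $B(\rho_k)/k$ converge to those
of $B(\rho)$, and each point of an integral base polytope is within $\ell_\infty$-distance
one of an integer base. So every $x\in B(\rho)$ is a limit of points $x^k/k$ with
$x^k\in B(\rho_k)\cap\Z^n$.

The chord through $x$ in direction $\chi_i-\chi_j$ is given by
$-\kappa_{ji}\le\lambda\le\kappa_{ij}$, where
$\kappa_{ij}=\min\{\rho(A)-x(A)\mid i\in A,\ j\notin A\}$ is continuous in $(\rho,x)$.
Run {\sc PM-HeatBath} from $x$, and run {\sc M-HeatBath} for the uniform distribution on
$B(\rho_k)\cap\Z^n$ from $x^k$. Use the same pairs, and the same uniform quantiles to select the step
lengths. By induction on $t$, the iterates satisfy $X_t^k/k\to X_t$.

Take $t$ from Theorem~\ref{thm:mix} with error $\epsilon/2$; it does not depend on $k$. In the
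limit, the expectation of $\phi(X_t)$ differs by at most $\epsilon$ between any two starting points, for every
continuous $\phi:\R^n\to[0,1]$. Such functions determine the total variation distance. It
remains to average one of the starting points over the stationary distribution.
\end{proof}

\subsection{Descent Algorithms}

Theorem~\ref{thm:exc} was proved for real variables. Hence random exact line search also
satisfies $\Ex h(X_t)-\min h\le(1-1/m)^t(h(x_0)-\min h)$ for every polyhedral M-convex function $h$.

The algorithm {\sc PM-LSD} of \cite{OS} behaves differently. It selects any direction
$\chi_i-\chi_j$ of smallest slope and follows it until the slope changes. In the spirit of
the irrational network of Ford and Fulkerson \cite{FF}, we can make it run the Euclidean
algorithm on the golden ratio.

\begin{example}\rm
\label{ex:euclid}
Let $N=\{1,2,3,1',2',3'\}$, and write $a_i=-x(i)$ and $b_i=x(i')$. By Hall's condition, the
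cone generated by the six vectors $\chi_{j'}-\chi_i$ with $i\ne j$ is described by
\[
 a,b\ge\0,\qquad a_1+a_2+a_3=b_1+b_2+b_3,\qquad a_i+b_i\le b_1+b_2+b_3\quad(i=1,2,3).
\]
This cone is a base polyhedron, so its intersection $B$ with $[-1,1]^N$ is a base polytope
\cite{Fuj}. Let $h(x)=b_1+b_2+b_3$ on $B$, and $h(x)=+\infty$ elsewhere. Then $h$ is polyhedral
M-convex. Every feasible direction $\chi_i-\chi_{i'}$ has slope $-1$, the smallest possible.

Put $\tau=(\sqrt5-1)/2$, so that $\tau+\tau^2=1$. Suppose that $a=b$, and that this vector has
the components $\tau^k,\tau^{k+1},\tau^{k+2}$ in some order, with $a_i=\tau^k$ and $k\ge0$. For $a=b$ the
constraints of the cone are the triangle inequalities. Hence the direction $\chi_i-\chi_{i'}$ is feasible, and
the long step lowers $a_i=b_i$ to $\tau^{k+1}-\tau^{k+2}=\tau^{k+3}$. We are now in the same
situation with $k+1$ in place of $k$. Thus {\sc PM-LSD} has an infinite run from
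$a=b=(1,\tau,\tau^2)$.

Now add two variables $(s,-s)$ with $0\le s\le1$ and cost $s/2$, and start at $s=1$. The same run is
still valid, and it converges to a point that is not a minimizer. So the ordering of directions used in
\cite{OS} to prove finite termination cannot simply be dropped.
\qed
\end{example}

\appendix

\section*{Appendix}

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:line}}
\label{app:line}

Parametrize the line so that a minimizer of $f$ on it is at $0$, and let
$\phi=\bar f-\min_\ell f\le\bar f$ on the corresponding real line. Let $w$ be the length of the
interval $I=\{\phi\le1\}$. It contains at least $\max\{1,\lfloor w\rfloor\}\ge(w+1)/3$
integers, so $\sum_{\lambda\in\Z}\exp(-\phi(\lambda))\ge(w+1)/9$. By convexity,
$\{\phi\le b\}\subseteq bI$ for $b\ge1$. In particular, $\{\phi\le j\}$ contains at most
$j(w+1)$ integers for $j=1,2,\ldots$, and therefore
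\[
 \Ex\phi\le9\sum_{j\ge1}j^2\exp(1-j)\le50 .
\]
This is (i). In (ii) we have $a\le bw$, and each probability is at most $9/(w+1)\le9b/a$. \qed

\subsection{Proof of Lemma \ref{lem:sens}}
\label{app:sens}

Fix $w\in\R^F$ and let $h(x)=\bar f(x)-w^\top u(x)$, which is polyhedral M-convex. We first
show the following.
\begin{quote}
$(\ast)$ If $x$ minimizes $h$ among the points with totals $z$, then some minimizer $x'$ among the
points with totals $z'$ satisfies $\|x'-x\|_1\le n\|z'-z\|_1$.
\end{quote}
The function $\Psi(\zeta)=\min\{h(y)\mid z(y)=\zeta\}$ is polyhedral convex. By subdividing
the segment $[z,z']$, we may assume that $\Psi$ is affine on it. A subgradient $q$ of $\Psi$
at the midpoint is then a subgradient on the whole segment. Consider the base polytope
$B=\arg\min_y\{h(y)-q^\top z(y)\}$. For $\zeta\in[z,z']$, the minimizers of $h$ with totals
$\zeta$ are exactly the points of $B$ with totals $\zeta$.

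By compactness, there is a largest $s\in[0,1]$ for which some $y\in B$ satisfies
$z(y)=z+s(z'-z)$ and $\|y-x\|_1\le sn\|z'-z\|_1$. Suppose $s<1$, and take $y'\in B$ with
$z(y')=z'$. By Proposition~\ref{prop:facts}~(iv), $(y'-y)/(1-s)$ is a nonnegative combination
of directions $\chi_i-\chi_j$ feasible at $y$. Regard it as a flow between the blocks, with
boundary $z'-z$. After loops and cycles are discarded, it consists of paths with fewer than $n$
arcs each and with total value $\|z'-z\|_1/2$. The remaining combination $v$ is a feasible direction at $y$
with $z(v)=z'-z$ and $\|v\|_1\le n\|z'-z\|_1$. A small move along $v$ contradicts the maximality
of $s$. This proves $(\ast)$. Note that $\|u(x')-u(x)\|_\infty\le\|x'-x\|_1\le\delta$.

Let $g_z^*(w)=\max_u\{w^\top u-g_z(u)\}$, so that $g_z^*(\0)=0$. The right derivative of
$s\mapsto g_z^*(sw)$ is the largest value of $w^\top u$ over the maximizers $u$ for $sw$. By
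$(\ast)$, applied in both directions, these derivatives for $z$ and $z'$ differ by at most
$\delta\|w\|_1$. Integration over $s\in[0,1]$ gives
\[
 |g_z^*(w)-g_{z'}^*(w)|\le\delta\|w\|_1\qquad(w\in\R^F).
\]
The function $g_{z'}^*+\delta\|\cdot\|_1$ is the conjugate of
$u\mapsto\min_{\|v\|_\infty\le\delta}g_{z'}(u+v)$, and this proves the first inequality of the
lemma. For the second, given $w$, choose $v$ with $\|v\|_\infty\le\delta$ and
$w^\top v=\delta\|w\|_1$. Then
\[
 w^\top u-g_z^*(w)\le w^\top(u+v)-g_{z'}^*(w)\le g_{z'}(u+v),
\]
and the supremum of the left-hand side over $w$ is $g_z(u)$. \qed

\subsection{Proof of Lemma \ref{lem:fiber}}
\label{app:fiber}

Both claims are trivial if $F=\emptyset$. Otherwise, put $q_e=\lfloor\sigma_e/n^9\rfloor\ge n^{36}$
for $e\in F$, and define
\[
 \tilde g(y)=\max\{g_z(y+v)\mid|v_e|\le q_e\ (e\in F)\},\qquad
 Z_z=\sum_{u\in\Z^F}\exp(-g_z(u)).
\]
The function $\tilde g$ is convex. Let $p_z(y)=\exp(-\tilde g(y))/Z_z$ on the convex set
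$D=\{\tilde g\le3n^3\}$, and $p_z(y)=0$ elsewhere. We first show that
\begin{equation}
\label{eq:mass}
 p_z(D)\ge1-\oh(1).
\end{equation}
Let $\beta=n^{-4}$, $u\in\Z^F$, and $y\in u+[0,1)^F$. If $|v_e|\le q_e$ for all $e$, then
$(1-\beta)y+\beta c+v=(1-\beta)u+\beta c'$ for a point $c'$ with
$|c'_e-c_e|\le(q_e+1)/\beta\le\sigma_e/n^4$. By \eqref{eq:fat} and convexity,
$\tilde g((1-\beta)y+\beta c)\le g_z(u)+1/n$. Integration over $y$ gives
\[
 \int\exp(-\tilde g)\ge(1-\beta)^n\exp(-1/n)Z_z=(1-\oh(1))Z_z .
\]
Also, $\tilde g(c)\le n^3$ implies $\tilde g(y)\ge\tilde g((y+c)/2)+n^3$ for $y\notin D$. So the
complement of $D$ carries at most the fraction $2^n\exp(-n^3)$ of this integral, and
\eqref{eq:mass} follows.

We prove (ii) first. By symmetry we may assume $Z_z\ge Z_{z'}$. In Lemma~\ref{lem:sens} we have
$\delta\le4n^{35}\le q_e-1$. Hence, for $y\in u+[0,1)^F$, both $g_z(u)$ and $g_{z'}(u)$ are at most
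$\tilde g(y)$, and so $p_z(y)\le\min\{\mu_z(u),\mu_{z'}(u)\}$. Integrate and use \eqref{eq:mass}.

For (i), consider the box $J(y)=\Z^F\cap\prod_e[y_e,y_e+q_e)$, which has $\prod_eq_e$ points.
For $S\subseteq\dom f$, let $a_S(y)$ be the proportion of $u\in J(y)$ with $(z,u)\in S$.
Since $p_z(y)\le\mu_z(u)$ for $u\in J(y)$, we have
\begin{equation}
\label{eq:dominate}
 \int a_S(y)p_z(y)\,dy\le\mu_z(S).
\end{equation}
Let $y\in D$, so that $a_{S_0}(y)+a_{S_1}(y)+a_U(y)=1$. Take two independent uniform points of
$J(y)$, and turn the first into the second one coordinate at a time. This produces at most $n$
points, each uniform in $J(y)$, and consecutive ones lie on a common line. If the first is in $S_0$
and the last is in $S_1$, then one of them is in $U$. Thus $a_{S_0}(y)a_{S_1}(y)\le na_U(y)$.

Put $D_i=\{y\in D\mid a_{S_i}(y)\ge0.99\}$. At a point of $D\setminus(D_0\cup D_1)$, either
$a_U\ge0.005$ or $a_{S_0}a_{S_1}\ge0.005\cdot0.49$. In both cases $a_U\ge1/(500n)$, and
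\eqref{eq:dominate} gives
\[
 p_z(D\setminus(D_0\cup D_1))\le500n\,\mu_z(U)\le500n^{-14}.
\]
Now pass to the coordinates $y_e/q_e$. By \eqref{eq:bounded}, $|y_e|\le5n^3\sigma_e$ on $D$, so
$D$ has $\ell_\infty$-diameter at most $20n^{12}$. Since
$|a_S(y)-a_S(y')|\le\sum_e(|y_e-y_e'|+1)/q_e$, the sets $D_0$ and $D_1$ are at
$\ell_1$-distance at least $1/2$. Theorem~\ref{thm:convex}~(ii) gives
$\min_ip_z(D_i)=\Oh(1/n)$. By \eqref{eq:mass}, some $i$ has $p_z(D_i)\ge1-\oh(1)$, and then
$\mu_z(S_i)\ge0.99-\oh(1)$ by \eqref{eq:dominate}. \qed

\subsection{Proof of Lemma \ref{lem:warm}}
\label{app:warm}

We show that, once the directions are fixed, the widths of the lines along a typical run are
determined up to a factor that depends only on $n$. The lemma then follows by counting runs.

Let $V=\{x\in\Z^N\mid f(x)\le n^8\}$. For $\emptyset\ne A\subsetneq N$ and $e=\{i,j\}$, define
\begin{align*}
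 s_A(x)&=1+\max_{v\in V}v(A)-x(A),\\
 c_{ij}(x)&=\min\{s_A(x)\mid i\in A,\ j\notin A\},\qquad w_e(x)=c_{ij}(x)+c_{ji}(x).
\end{align*}
These are positive integers for $x\in V$. Adding $\chi_i-\chi_j$ to $x$ lowers $c_{ij}$ by one and
raises $c_{ji}$ by one. Hence the \emph{width} $w_e$ is constant on each line in direction $e$.

\paragraph{Properties of the width}

For $x\in V$ and each $A$, there are $a\in A$ and $b\notin A$ such that
\begin{equation}
\label{eq:arc}
 \bar f(x+\lambda(\chi_a-\chi_b))\le n^{10}\qquad(0\le\lambda\le(s_A(x)-1)/n^2).
\end{equation}
Indeed, apply Theorem~\ref{thm:exc} to $x$ and a point $v\in V$ maximizing $v(A)$. The
nonnegative numbers $\bar f(x+\lambda_ed_e)$ add up to at most $f(v)+(m-1)f(x)\le n^{10}$, and
some pair crossing $A$ contributes at least $(s_A(x)-1)/n^2$ to $v(A)-x(A)$.
We draw two consequences.

First, a step from $x\in V$ in direction $e=\{i,j\}$ reaches any given point with probability at most
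\begin{equation}
\label{eq:atom}
 36n^{13}/w_e(x).
\end{equation}
We may assume $c:=c_{ij}(x)\ge w_e(x)/2$, and also $c\ge2$, as otherwise the bound exceeds one.
Call $(a,b)$ an arc if $\bar f(x+(c-1)n^{-2}(\chi_a-\chi_b))\le n^{10}$. By \eqref{eq:arc}, an arc leaves
every set that contains $i$ but not $j$. So there is a directed path from $i$ to $j$. A convex combination
along this path gives $\bar f(x+\lambda(\chi_i-\chi_j))\le n^{10}$ for
$0\le\lambda\le(c-1)/n^3$. Lemma~\ref{lem:line}~(ii) now implies \eqref{eq:atom}.

Second, a maximum weight spanning tree $T_0$ for the weights $w_e(x_0)$ satisfies
\begin{equation}
\label{eq:count}
 |V|\le\prod_{e\in T_0}4n^4w_e(x_0).
\end{equation}
Since $f(x_0)\le n^8/2$, convexity and \eqref{eq:arc} show that
$x_0+\lfloor(s_A(x_0)-1)/(2n^4)\rfloor(\chi_a-\chi_b)\in V$. Thus
$c_{ab}(x_0)\ge s_A(x_0)/(2n^4)$. Applying this to $A=A_e$ and to its complement, where $e\in T_0$, we get
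$s_{A_e}(x_0)+s_{N\setminus A_e}(x_0)\le4n^4w_e(x_0)$. The left-hand side bounds the number
of values of $v(A_e)$ on $V$, and the values $v(A_e)$ for $e\in T_0$ determine $v$. This proves \eqref{eq:count}.

\paragraph{Good runs}

Put $\theta=n^{-17}$. Call a run $x_0,\ldots,x_t$ with directions $e_1,\ldots,e_t$
\emph{good} if every edge of $T_0$ occurs among the directions and, for $1\le k\le t$ and
$e_k=\{i,j\}$,
\[
 x_k\in V,\qquad\min\{c_{ij}(x_k),c_{ji}(x_k)\}\ge\theta w_k,
 \qquad\text{where }w_k=w_{e_k}(x_k)=w_{e_k}(x_{k-1}).
\]
Let $\mathcal G$ be the event that the run is good. An edge of $T_0$ is missed with probability
at most $n\exp(-t/m)$. By \eqref{eq:drift}, the run leaves $V$ with probability at most
$t\cdot2n^4/n^8$. At most $2\theta w_k$ points of $V$ on the $k$-th line violate the last condition.
By \eqref{eq:atom}, the probability that some step from $V$ reaches such a point is at most
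$72tn^{13}\theta$. All three bounds are $\oh(1)$.

Consider a good run. Its $k$-th step has length less than $w_k$. If $e_k$ does not cross $A$, then
$s_A(x_k)=s_A(x_{k-1})$. If it does, then $s_A(x_k)\ge\theta w_k$, and hence
\begin{equation}
\label{eq:slack}
 s_A(x_k)\le s_A(x_{k-1})+w_k\le s_A(x_k)+2w_k\le(3/\theta)s_A(x_k).
\end{equation}
Put $\Lambda=(3/\theta)^t$. It follows that $s_A(x_0)\le\Lambda s_A(x_k)$ for all $A$, and so
$w_{e_k}(x_0)\le\Lambda w_k$. Let $x_0,x_1',\ldots,x_t'$ be another good run with the same
directions, and with widths $w_k'$. If $s_A(x'_{k-1})\le\kappa s_A(x_{k-1})$ for all $A$, then
$w_k'\le\kappa w_k$, and \eqref{eq:slack} for the two runs gives
$s_A(x_k')\le(3/\theta)\kappa s_A(x_k)$ for all $A$. By induction and symmetry,
$w_k/\Lambda\le w_k'\le\Lambda w_k$ for every $k$.

\paragraph{Counting}

Fix the directions and an endpoint $x$. Suppose that a good run ends at $x$, and let
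$w_1,\ldots,w_t$ be its widths. Choose $I\subseteq\{1,\ldots,t\}$ consisting of one occurrence
of each edge of $T_0$. The vectors $d_e$ with $e\in T_0$ are linearly independent, so a run ending at
$x$ is determined by its signed step lengths outside $I$. Hence at most
$\prod_{k\notin I}3\Lambda w_k$ good runs end at $x$. By \eqref{eq:atom}, each has conditional probability at
most $\prod_{k=1}^t(36n^{13}\Lambda/w_k)$. Their total probability is therefore at most
\[
 \frac{(108n^{13}\Lambda^2)^t}{\prod_{k\in I}w_k}
 \le\frac{(108n^{13}\Lambda^3)^t}{\prod_{e\in T_0}w_e(x_0)}
 \le\frac{\exp(\Oh(n^6\log n))}{|V|},
\]
where we used \eqref{eq:count}. Finally, \eqref{eq:drift} gives $\mu(V)\ge1/2$, so $Z\le2|V|$ and
$\mu(x)\ge\exp(-n^8)/(2|V|)$ for $x\in V$. Averaging over the directions completes the proof. \qed

\end{document}
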